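\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tn}[1]{|#1|_{\mathbb T}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\title{Optimal period estimation for highly coherent quasi-periodic Gaussian processes in noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the period of a quasi-periodic Gaussian process can be estimated from $n$ equally spaced samples. We study the structural equation model with a real period, white observation noise of fixed variance, and between-period correlation $e^{-\gamma}$ close to one. The kernel belongs to a class containing the MacKay, cosine and periodic Mat\'ern ($\nu\ge3/2$) kernels. The model is asymptotically indistinguishable from its stationary counterpart if $n\gamma^{3/2}\to0$, and for an irrational period only then. For periods outside a set of small measure, we construct an estimator that needs $\gamma$ and the Fourier coefficients of the kernel only up to constant factors. Its error has the optimal order outside a narrow critical window of $\gamma$. The optimal error is not monotone in $\gamma$, and it can jump by a power of $n$. For the cosine kernel it is $n^{-3/2}+\sqrt{\gamma/n}$ below a threshold $\gamma\asymp(\log n/n)^{2/3}$, and $n^{-2}\gamma^{-3/2}$ above it. When the kernel, the noise level and $\gamma$ are known, we find the exact constant in this threshold.
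\end{abstract}

\section{Introduction}
Tides, stellar light curves, machine vibrations and physiological recordings repeat themselves only approximately. Each cycle resembles the previous one, while the waveform drifts over many cycles. The period is often the quantity of main interest, and Gaussian processes are a standard tool for estimating it \cite{angus,pgp,li}.

Li et al.\ \cite{li} introduced the Quasi-Periodic Gaussian Process (QPGP), which separates the within-period kernel from a between-period correlation $\omega$. Nigam et al.\ \cite{nigam} derived it from a structural equation, allowed arbitrary periodic kernels, and obtained fast and consistent estimators of $\omega$ and of the kernel. They later applied it to learning control \cite{ilc}. Their theory treats the period as a known integer. In their data analyses it is selected by comparing likelihoods over a few integers, with no measure of its accuracy.

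Natural periods are rarely whole numbers of samples, and fitted correlations are often close to one: \cite{nigam} reports $0.975$ for carbon dioxide data and $0.967$ for water levels. Two basic questions arise in this regime. How well can the period be determined? And when does it matter that the QPGP renews its waveform in jumps, whereas the usual stationary model renews it continuously? We show that both answers are governed by $n(1-\omega)^{3/2}$.

In this article, we define the noisy QPGP with a real period and compare it with the stationary model (Section~\ref{s3}). Section~\ref{s4} gives an estimator of the period, lower bounds, and the location of the threshold. Section~\ref{s5} works out the standard kernels, and Section~\ref{s6} concludes. All proofs are in the supplementary material.

For $\omega$ near one, a fixed noise level and the kernels of Assumption~\ref{ass}, our contributions are:
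\begin{itemize}
\item The exact limit of the total variation distance between the QPGP and the stationary model, for every irrational period.
\item An explicit estimator for typical periods, which needs $1-\omega$ and the Fourier coefficients of the kernel only up to constant factors, and does not need the phase.
\item Lower bounds for all estimators, valid even if every other parameter is known. They match the upper bounds outside a critical window.
\item A sharp threshold inside that window, for known kernel, noise level and $\omega$.
\end{itemize}

\section{Quasi-Periodic Gaussian Processes}\label{s2}
Write $e(x)=e^{2\pi ix}$, and let $\tn{x}$ be the distance from $x$ to the nearest integer. A covariance kernel with period $p$ has the form $\kappa(t/p)$, where
\[
\kappa(u)=\sum_{j\in\mathbb Z}\lambda_je(ju),\qquad \lambda_{-j}=\lambda_j\ge0 .
\]
Three families are used in \cite{nigam}.
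\begin{enumerate}
\item MacKay's kernel $\sigma^2\exp(-\theta^2\sin^2\pi u)$. Here $\lambda_j=\sigma^2e^{-\theta^2/2}I_j(\theta^2/2)$, where $I_j$ is the modified Bessel function. These coefficients decrease in $j\ge0$, and $\lambda_{j+1}/\lambda_j\to0$.
\item The periodic Mat\'ern kernel, which is the restriction of a planar Mat\'ern kernel of smoothness $\nu$ to a circle. Here $\lambda_j\asymp j^{-2\nu-1}$ for $j\ge1$ \cite{nsw}.
\item The cosine kernel $\sigma^2\cos2\pi u$. Here $\lambda_{\pm1}=\sigma^2/2$, and the other coefficients vanish.
\end{enumerate}
There are two common ways to make such a kernel quasi-periodic:
\begin{equation}\label{two}
\omega^{|t-s|/p}\,\kappa\Big(\frac{t-s}p\Big)
\qquad\text{and}\qquad
\omega^{|\lceil t/p\rceil-\lceil s/p\rceil|}\,\kappa\Big(\frac{t-s}p\Big).
\end{equation}
The first is stationary, and products of this type underlie the methods of \cite{celerite,solin}. The second is the QPGP of \cite{li,nigam}. Its paths have a small jump at the end of each cycle. We call these points \emph{seams}.

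Several special situations are well understood. The frequency of a smooth, exactly periodic signal in noise can be estimated with error of order $n^{-3/2}$ \cite{walker,hannan}. This remains true when the waveform is unknown \cite{golubev,castillo,serra}. For a single damped stochastic oscillator with damping $\gamma$, observed without noise, the error is of order $\sqrt{\gamma/n}$ \cite{aks}. For a known periodic mean with a jump of fixed size, observed in continuous time, it is of order $n^{-2}$ \cite{ih,hk}. Finally, frequency estimation has a classical threshold effect, which occurs when the signal energy passes the logarithm of the number of candidate frequencies \cite{rife,merhav}.

These results suggest the mechanisms at work, but they do not cover the QPGP. Its harmonics drift, and after sampling their frequencies are dense on the circle. Its jumps are random, have mean zero, and are far below the noise level. We know of no earlier result on the optimal accuracy of its period, or on the statistical distance between the two models in \eqref{two}.

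\section{A QPGP with a Real Period}\label{s3}
We work with the frequency $\alpha=1/p$, which lies in a fixed interval $\A=[\alpha_-,\alpha_+]$ with $0<\alpha_-<\alpha_+<1/2$. Errors in $p$ and in $\alpha$ are then of the same order.

\begin{definition}[Noisy QPGP]
Let $X_1,Z_2,Z_3,\dots$ be independent centred Gaussian processes on $\mathbb R/\mathbb Z$ with kernel $\kappa$, and let $X_{i+1}=\omega X_i+\sqrt{1-\omega^2}\,Z_{i+1}$. The noisy QPGP with frequency $\alpha$ and phase $\phi\in[0,1)$ is
\begin{equation}\label{model}
Y_t=X_{b_t}(\alpha t)+\tau\varepsilon_t,\qquad b_t=\lceil\alpha t+\phi\rceil,\qquad t=1,\dots,n,
\end{equation}
where the $\varepsilon_t$ are independent standard normal variables, independent of the $X_i$.
\end{definition}

For integer $p$, $\omega<1$ and $\phi=\tau=0$, this is the standard QPGP of \cite{nigam}, with the kernel rescaled so that $\omega=1$ is also allowed. Let $P_\alpha$ be the law of $(Y_1,\dots,Y_n)$. Let $P^0_\alpha$ be the law of its stationary counterpart, whose covariance is $\omega^{\alpha|t-s|}\kappa(\alpha(t-s))+\tau^2\mathbf 1_{s=t}$.

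\begin{assumption}\label{ass}
We are given $L\ge1$, $\gamma\in[0,1]$, and numbers $1=\Lambda_1\ge\Lambda_2\ge\dots\ge0$ with
\[
\Lambda_j\le Lj^{-4},\qquad \sum_{i\ge j}i^2\Lambda_i\le Lj^3\Lambda_j\qquad(j\ge1).
\]
The parameters satisfy $\lambda_0\le L$, $\Lambda_j/L\le\lambda_j\le L\Lambda_j$ for $j\ge1$, $1/L\le\tau\le L$, and $\omega=e^{-g}$ with $\gamma/L\le g\le\gamma$.
\end{assumption}

The assumption is in force throughout. It holds for the three kernels above, with $\nu\ge3/2$ in the Mat\'ern case. Define
\begin{equation}\label{K}
\Gamma=n\gamma^{3/2},\qquad
K(\alpha)=\frac{\sqrt{2/\alpha}}{16\pi^2\tau^3}\sum_{j\ne j'}\frac{(\lambda_j-\lambda_{j'})^2}{(j-j')^2\,\big(\sqrt{\lambda_j}+\sqrt{\lambda_{j'}}\big)} .
\end{equation}
The sum is over ordered pairs of integers, with $0/0=0$, and $0<K(\alpha)<\infty$. Theorem~\ref{t1} identifies $K(\alpha)\Gamma$ as the amount of information in the seams.

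\begin{theorem}\label{t1}
\begin{enumerate}
\item For all $\alpha\in\A$, $\TV(P_\alpha,P^0_\alpha)\le C\sqrt\Gamma$, where $C$ depends only on $L$ and $\A$.
\item Fix $\kappa$, $\tau$ and an irrational $\alpha\in\A$. Let $\omega=e^{-\gamma}$, $\gamma\to0$ and $\Gamma\to\Gamma_0\in[0,\infty]$. Then
\[
\TV(P_\alpha,P_\alpha^0)\longrightarrow2\Phi\Big(\sqrt{K(\alpha)\Gamma_0/2}\Big)-1,
\]
where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{theorem}

The total energy of the jumps is of order $n\gamma$, and it may diverge while $\Gamma\to0$. Even then, every test, estimator and confidence set behaves in the same way under the two models.

\section{Estimation strategy}\label{s4}
The data carry information on the period through the harmonics and through the seams. Let $M=\min(n,1/\gamma)$ be the time over which the waveform stays coherent. Let $J$ be the largest $j$ with $\gamma M^2\Lambda_j\ge1$, with $J=1$ if there is none. The two sources of information lead to the two rates
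\begin{equation}\label{rates}
\rho=J^{-3/2}\max\Big(n^{-3/2},\sqrt{\gamma/n}\Big),\qquad r=\frac1{n\Gamma}=n^{-2}\gamma^{-3/2}.
\end{equation}
The harmonics leave about $n\rho$ essentially different seam patterns as candidates. The seams become useful once their information exceeds the logarithm of this number.

\subsection{Three stage estimation algorithm}
Stage~I of Algorithm~\ref{alg} selects the periodogram peak of which all other peaks are multiples.

Stage~II refines this value by bisection, using phase differences in the spirit of \cite{kay}. Suppose that $\xi$ is within $\delta$ of $\alpha$. For a small constant $\eta$, put $m=\lfloor\eta M\rfloor$, $k=\lfloor n/m\rfloor$ and $J_\delta=\min(J,\lfloor1/(4m\delta)\rfloor)$. We estimate the sign of $\alpha-\xi$ by the sign of
\begin{equation}\label{G}
G(\xi,\delta)=\sum_{i=1}^{k-1}\sum_{j=1}^{J_\delta}\im\big(\overline{Z_{ij}}Z_{i+1,j}\big),\qquad
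Z_{ij}=\frac1{m\sqrt{\Lambda_j}}\sum_{t=(i-1)m+1}^{im}Y_t\,e(-j\xi t).
\end{equation}

Stage~III finds the seams. It must first remove the large, nearly periodic part of the signal. For an integer period, the structural equation does this by differencing at lag $p$. For a real period we use a lag supplied by Dirichlet's approximation theorem. Put $N=\lfloor\gamma^{-1/2}\rfloor$, and choose coprime integers $q_0$ and $1\le q\le N$ with $|q\xi-q_0|<1/N$. Differencing at lag $q$ suppresses all the harmonics at once, and leaves a series with bounded covariance matrix. With $u_0=1/(32L^3)$, define
\begin{gather}
R_t=Y_{t+q}-Y_t,\qquad \mathcal H=\{1\le h<q:\ u_0/2\le\tn{hq_0/q}\le u_0\},\nonumber\\
V_t=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\big(R_{t-q}R_{t-h}-R_{t+h-q}R_t\big).\label{V}
\end{gather}
The mean of $V_t$ is negative just before a seam and positive just after it. Let $\chi$ be the $1$-periodic function equal to $-1$ on $(-1/2,0]$ and to $1$ on $(0,1/2]$. We maximize
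\begin{equation}\label{score}
\mathcal S(\beta,\varphi)=\sum_{N<t\le n-N}\chi(\beta t+\varphi)V_t
\end{equation}
over the grid
\begin{equation}\label{grid}
\beta\in r\mathbb Z,\quad|\beta-\xi|\le\delta+r,\qquad\varphi\in\Gamma^{-1}\mathbb Z\cap[0,1).
\end{equation}

\begin{algorithm}[htbp]
\caption{Estimation of the frequency $\alpha$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $Y_1,\dots,Y_n$; $\gamma$, $(\Lambda_j)$, $L$; tuning constants $H,\eta,C_1,C_2$
\State \textbf{Stage I:} set $m_1=\lceil M/H^4\rceil$ and $d=2H^2/m_1$
\State $\mathcal P=\{u\in\mathbb R/\mathbb Z:\ |m_1^{-1}\sum_{t\le m_1}Y_te(-ut)|\ge1/H\}$
\State Let $\xi$ be the least point of $\mathcal P\cap\A$ such that every point of $\mathcal P$ is within $d$ of some $j\xi$ with $|j|\le H^2$ (if there is none, $\xi=\alpha_-$)
\State Set $\delta=4H^6/M$, and round $\xi$ to the nearest multiple of $\delta/4$
\State \textbf{Stage II:}
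\While{$\gamma\le n^{-5/8}$ and $\delta>C_1\rho$}
\State $\xi\gets\xi+\frac\delta2\sgn G(\xi,\delta)$, and then $\delta\gets3\delta/4$
\State Round $\xi$ to the nearest multiple of $\delta/4$
\EndWhile
\State \textbf{Stage III:}
\If{$\Gamma\ge C_2\log(2+n\rho)$ and $r\le\rho$}
\State $\xi\gets$ the first coordinate of a maximizer of \eqref{score} over \eqref{grid}
\EndIf
\State \textbf{Output:} $\hat\alpha=\xi$
\end{algorithmic}
\end{algorithm}

Theorem~\ref{t2} bounds the error of this estimator.

\begin{theorem}\label{t2}
For each $\epsilon>0$ there are tuning constants and numbers $C_0,M_0$, depending only on $\epsilon$, $L$ and $\A$, with the following property. If $M\ge M_0$, there is a set $\mathcal G\subset\A$, depending also on $n$ and $\gamma$, whose complement in $\A$ has Lebesgue measure at most $\epsilon$. For all $\alpha\in\mathcal G$, all $\phi$, and all $\kappa,\tau,\omega$ as in Assumption~\ref{ass}, with probability at least $1-\epsilon$,
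\[
|\hat\alpha-\alpha|\le
\begin{cases}
C_0\,\rho&\text{in all cases},\\
C_0\min(\rho,r)&\text{if }\Gamma\ge C_0\log(2+n\rho).
\end{cases}
\]
\end{theorem}

The set $\mathcal G$ is given in \eqref{good}. It excludes frequencies that are too close to rationals, and in particular it excludes integer periods. Some exclusion is necessary. If $p$ is an integer and $\phi=0$, all frequencies in $(1/p-1/(pn),1/p]$ produce the same sequence $b_t$. By Lemma~\ref{carrier}, the worst error over this interval is at least of order $\min(\rho,1/n)$.

\subsection{Lower bounds}
For any estimator $\hat\alpha$, let
\[
\Err(\hat\alpha,y)=\frac1{|\A|}\int_\A P_\alpha(|\hat\alpha-\alpha|\ge y)\,d\alpha .
\]
Theorem~\ref{t3} shows that the rates of Theorem~\ref{t2} cannot be improved, even with more information.

\begin{theorem}\label{t3}
There are $c_0>0$ and $M_0$, depending only on $L$ and $\A$, such that the following holds when $M\ge M_0$. For all $\phi$, all $\kappa,\tau,\omega$ as in Assumption~\ref{ass}, and every estimator $\hat\alpha$, which may use these parameters:
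\begin{enumerate}
\item $\Err(\hat\alpha,c_0\min(\rho,r))\ge1/4$;
\item $\Err(\hat\alpha,c_0\rho)\ge1/4$ if $\Gamma\le c_0\log(2+n\rho)$.
\end{enumerate}
\end{theorem}

\subsection{Location of the threshold}
Theorems~\ref{t2} and~\ref{t3} give the order of the optimal error unless $n\rho$ is large and $\Gamma\asymp\log(n\rho)$. In that window, Theorem~\ref{t4} shows that the error falls from $\rho$ to $r$ at the point where $K(\alpha)\Gamma=\log(n\rho)$.

\begin{theorem}\label{t4}
Fix $\kappa$ and $\tau$, and let $\omega=e^{-\gamma}$. Suppose that $n\rho\to\infty$ and $\Gamma/\log(n\rho)\to c_*\in(0,\infty)$.
\begin{enumerate}
\item If $c_*K(\alpha)<1$ on $\A$, there is $c_0>0$ such that, for large $n$, every estimator satisfies $\Err(\hat\alpha,c_0\rho)\ge1/4$.
\item If $c_*K(\alpha)>1$ on $\A$, then for each $\epsilon>0$ there are a constant $C_0$ and estimators with $\limsup\Err(\hat\alpha,C_0r)\le\epsilon$. These estimators use $\kappa$, $\tau$ and $\omega$, but not $\phi$.
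\end{enumerate}
\end{theorem}

The interval $\A$ may be as short as we like, so the threshold is sharp at every frequency.

\section{Case Studies}\label{s5}
We now evaluate the rates for the kernels of Section~\ref{s2}. Put $s=2\nu+1\ge4$ for the Mat\'ern kernel and $s=\infty$ for the other two. Let $\gamma=n^{-a}$ with $a>0$. For $a\le2$, we have $J\asymp n^{\min(a,2-a)/s}$ for the Mat\'ern kernel, $J=O(\log n)$ for MacKay's kernel, and $J=1$ for the cosine kernel. By Theorems~\ref{t2} and~\ref{t3}, the optimal error is $n^{-\mathcal E(a)+o(1)}$, with $\mathcal E$ given in Table~\ref{tab}.

\begin{table}[htbp]
\centering
\caption{Optimal error exponent when $1-\omega\asymp n^{-a}$}\label{tab}
\begin{tabular}{ll}
\toprule
Range of $a$&$\mathcal E(a)$\\
\midrule
$a\ge2$&$3/2$\\[2pt]
$2/3\le a\le2$&$(1+a)/2+3\min(a,2-a)/(2s)$\\[2pt]
$0<a<2/3$&$\max\{\,2-3a/2,\ (1+a)/2+3a/(2s)\,\}$\\
\bottomrule
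\end{tabular}
\end{table}

As coherence is lost, the period first becomes harder to estimate and then easier. For $a<1/3$ it can be estimated more accurately than the period of an exactly periodic process with the same kernel. For $a>2/3$, Theorem~\ref{t1} shows that the same rates are optimal in the stationary model.

If $s\le6$, the exponent is continuous in $a$. If $s>6$, it jumps from $5/6+1/s$ to $1$ as $a$ decreases through $2/3$. This is the case for MacKay's kernel, the cosine kernel, and the Mat\'ern kernel with $\nu>5/2$. By Theorem~\ref{t4}, the jump occurs at
\[
1-\omega\sim\left\{\Big(\frac16-\frac1s\Big)\frac{\log n}{K(\alpha)\,n}\right\}^{2/3}.
\]
For the cosine kernel, \eqref{K} gives $K=\sqrt p\,(\sigma/\tau)^3\big(\frac1{24}-\frac1{32\pi^2}\big)$.

\section{Conclusion}\label{s6}
We have found the optimal accuracy of period estimation in a highly coherent noisy QPGP, for typical periods. When $n(1-\omega)^{3/2}$ is small, the structural equation model is statistically interchangeable with the stationary model, and only the harmonics matter. Once it passes a logarithmic threshold, the seams can be located, and they can improve the estimate by a power of $n$. This gain comes from the jumps of the model, so it should be trusted only for signals that really are renewed cycle by cycle.

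Our results keep the noise level fixed and positive, and they do not cover Mat\'ern kernels with $\nu<3/2$. We have not optimized the tuning constants or tested the algorithm numerically. Full adaptation to $\omega$ and to the kernel remains open, including attainment of the exact threshold without knowing them.

\appendix
\section{Supplementary Material}
\subsection{Notation and standard facts}
Positive constants $c,C$ depend only on $L$ and $\A$, unless stated otherwise. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Note that $J^4\le LM$.

Let $A_0,A_1,\dots$ be independent stationary Gaussian processes with covariance $e^{-g|x-x'|}$, where $A_0$ is real and the others are circular complex. Put $A_{-j}=\overline{A_j}$ and
\[
X(x,u)=\sum_j\sqrt{\lambda_j}\,A_j(x)e(ju).
\]
A \emph{clock} is a vector $x\in\mathbb R^n$ with at most $C$ coordinates in each unit interval. Let $P[x,\xi]$ be the law of $(X(x_t,\xi t)+\tau\varepsilon_t)_{t\le n}$. Thus $P_\alpha=P[b,\alpha]$ and $P_\alpha^0=P[(\alpha t)_t,\alpha]$. Adding a constant to a clock does not change the law.

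Fix a centre frequency $\xi$, and let $\Sigma_0$ be the covariance matrix of $P_\xi^0$. For $y\in\mathbb R^n$ define
\[
\mathcal L(y)_{st}=-g\sgn(t-s)(y_t-y_s)\,e^{-g\xi|t-s|}\kappa(\xi(t-s)),\qquad
\M y=\Sigma_0^{-1/2}\mathcal L(y)\Sigma_0^{-1/2}.
\]
The matrix $\mathcal L(y)$ is the derivative of the covariance at the clock $(\xi t)_t$ in the direction $y$. The sawtooth function $\psi(u)=\lceil u\rceil-u-1/2$ has Fourier series $\sum_{l\ne0}e(lu)/(2\pi il)$. For $\vartheta=(\beta,\varphi)$ put
\[
\psi^\vartheta=(\psi(\beta t+\varphi))_{t\le n},\qquad
Q_\vartheta=P\big[(\xi t+(\xi/\beta)\psi_t^\vartheta)_t,\ \xi\big].
\]
Up to a constant, the clock of $Q_\vartheta$ is $(\xi/\beta)\lceil\beta t+\varphi\rceil$. Write its covariance matrix as $\Sigma_0^{1/2}(\mathbf I+E_\vartheta)\Sigma_0^{1/2}$. The frequencies $\xi,\beta$ always lie in $[\alpha_-/2,1/2]$.

We use three facts on Gaussian quadratic forms, treating complex vectors as real vectors of twice the dimension.
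\begin{itemize}
\item[(F1)] If $U,V$ are jointly Gaussian and centred, then $\Var\langle U,V\rangle\le2\|\Cov U\|\,\E\|V\|^2$. Indeed, if $U=Az$ and $V=Bz$ with $z$ standard normal, the variance is at most $2\|A^\top B\|_F^2$.
\item[(F2)] A nonzero nonnegative quadratic form $G$ in a centred Gaussian vector satisfies $P(G\le x\E G)\le\sqrt{ex}$. This follows from $\E e^{-tG}\le(1+2t\E G)^{-1/2}$ with $t=1/(2x\E G)$.
\item[(F3)] (Hanson--Wright inequality \cite{rv}.) If $U$ is centred Gaussian and $\|\Cov U\|\le C$, then $P(|U^\top BU-\E U^\top BU|\ge y)\le2\exp\{-c\min(y^2/\|B\|_F^2,\,y/\|B\|)\}$.
\end{itemize}

\subsection{Proof of theoretical results}
\begin{proof}[Proof of Theorem~\ref{t1}]
Take $\xi=\alpha$ and $\vartheta=(\alpha,\phi)$, so that $P_\alpha=Q_\vartheta$. Part~1 follows from Lemma~\ref{clock}(b) below and Pinsker's inequality. It gives part~2 when $\Gamma_0=0$.

Let $0<\Gamma_0<\infty$. By Lemmas~\ref{lin} and~\ref{const}, the eigenvalues $\mu_i$ of $E_\vartheta$ satisfy $\max|\mu_i|\to0$ and $\sum\mu_i^2\to4K\Gamma_0$. Under $P_\alpha^0$, the log likelihood ratio is
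\[
\log\ell=\frac12\sum_i\Big(\frac{\mu_iz_i^2}{1+\mu_i}-\log(1+\mu_i)\Big)
\]
with independent standard normal $z_i$. By Lyapunov's theorem it converges in law to $N(-K\Gamma_0,2K\Gamma_0)$. Since $\TV=\E(1-\ell)_+$, the stated limit follows. If $\Gamma_0=\infty$, apply this result to the first $\lfloor y\gamma^{-3/2}\rfloor$ observations, and let $y\to\infty$.
\end{proof}

\begin{lemma}\label{clock}
Let $x,x'$ be clocks.
\begin{enumerate}
\item[(a)] Suppose $h\ge1$ and $|x_t'-x_t|\le h$ for all $t$. For any $u_t$, the covariance matrix of $(X(x_t',u_t)-X(x_t,u_t))_t$ has norm at most $C\gamma h^2$. The same holds for $(A_j(x'_t)-A_j(x_t))_t$.
\item[(b)] Let $\Sigma,\Sigma'$ be the covariance matrices of $P=P[x,\xi]$ and $P'=P[x',\xi]$. Then
\[
2\KL(P\|P')+2\KL(P'\|P)=\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma'^{-1/2}\|_F^2\le C\gamma^{3/2}\|x-x'\|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
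We may assume $g>0$.

(a) A linear combination of the increments of $A_j$ with coefficient vector $a$ equals $\int f\,dA_j$, where $f$ is a step function with $\int|f|^2\le Ch^2\|a\|^2$. The derivative of $A_j$ has spectral density $2gv^2/(g^2+v^2)\le2g$ with respect to $dv/2\pi$. Hence the variance is at most $2g\int|f|^2$. Summing over the uncorrelated harmonics gives the claim for $X$.

(b) The equality is the usual formula for Gaussian divergences. Write $\kappa(\xi(s-t))=\langle f_s,f_t\rangle$ for vectors $f_t$ of norm $\sqrt{\kappa(0)}$. Construct $Y\sim P$ and $Y'\sim P'$ from the same field and the same noise. Fix $a$ with $\Var(a^\top Y)=1$, and put
\[
w_\pm(y)=\sum_{t:\ \pm(x_t-y)>0}a_tf_te^{-g|x_t-y|}.
\]
Direct integration gives $2g\int\|w_\pm\|^2+\tau^2\|a\|^2=1$. For $0<h\le g^{-1/2}$, at most $Cg^{-1/2}$ coordinates $x_t$ lie between $y$ and $y\pm h$. By the Cauchy--Schwarz inequality,
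\[
\|w_\pm(y)\|\le\|w_\pm(y\pm h)\|+Cg^{-1/4}\|a\| .
\]
Averaging over $h$ gives $\sup\|w_\pm\|\le Cg^{-1/4}$. The function $y\mapsto\Cov(X(y,\xi s),a^\top Y)$ has derivative $g\langle f_s,w_+(y)-w_-(y)\rangle$, so it is Lipschitz with constant $Cg^{3/4}$.

Let $D=Y'-Y$. Taking the supremum over $a$ shows that column $s$ of $\Sigma^{-1/2}\E[YD^\top]$ has norm at most $Cg^{3/4}|x_s-x'_s|$. The same holds for $\Sigma'^{-1/2}\E[Y'D^\top]$. The claim follows from $\Sigma'-\Sigma=\E[YD^\top]+\E[DY'^\top]$ and $\Sigma,\Sigma'\succeq\tau^2\mathbf I$.
\end{proof}

\begin{lemma}\label{lin}
We have $\|\M y\|_F^2\le C\gamma^{3/2}\|y\|^2$. If $\beta-\xi=O(\gamma)$, then $\|E_\vartheta\|=O(\sqrt\gamma)$ and $\|E_\vartheta-\M\psi^\vartheta\|_F^2=O(n\gamma^3)$.
\end{lemma}
\begin{proof}
For the first claim, apply Lemma~\ref{clock}(b) to the clocks $\xi t$ and $\xi t+hy_t$, and let $h\to0$. By Lemma~\ref{clock}(a) and $\Sigma_0\succeq\tau^2\mathbf I$, the standard deviations of any linear statistic under $Q_\vartheta$ and $P_\xi^0$ have ratio $1+O(\sqrt\gamma)$. This gives the second claim.

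Both clocks are nondecreasing. Taylor's formula therefore shows that the difference of their covariances is $(\xi/\beta)\mathcal L(\psi^\vartheta)$ plus a matrix with entries $O(g^2e^{-g\xi|t-s|})$. That matrix has squared Frobenius norm $O(n\gamma^3)$. By the first claim, replacing $\xi/\beta$ by $1$ adds a squared error $O(n\gamma^{7/2})$.
\end{proof}

\begin{lemma}\label{const}
Fix $\kappa$ and $\tau$. Suppose that $g=\gamma\to0$, $\liminf\Gamma>0$, and $\xi\to\alpha$ with $\alpha$ irrational. Let $\vartheta=(\beta,\varphi)$ and $\vartheta'=(\beta',\varphi')$ be any sequences with $\beta,\beta'=\xi+O(\gamma)$. Then
\[
\Gamma^{-1}\langle\M\psi^\vartheta,\M\psi^{\vartheta'}\rangle\longrightarrow
\begin{cases}
4K(\alpha)&\text{if }n|\beta-\beta'|+\tn{\varphi-\varphi'}\to0,\\
0&\text{if }n|\beta-\beta'|\to\infty.
\end{cases}
\]
\end{lemma}
\begin{proof}
\emph{Truncation.} By Weyl's criterion, the points $\beta t+\varphi$, $t\le n$, are asymptotically equidistributed. Replace $\psi$ by its Fourier sum over $|l|\le l_0$, and set the first and last $\lceil\gamma^{-5/4}\rceil=o(n)$ coordinates to zero. The resulting vector $y$ satisfies $\|y-\psi^\vartheta\|^2\le(C/l_0+o(1))n$. Define $y'$ from $\vartheta'$ in the same way. By Lemma~\ref{lin}, it suffices to treat $y,y'$ and then let $l_0\to\infty$. In the first case of the lemma, $\|y-y'\|^2=o(n)$, so we may take $y'=y$.

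\emph{Passage to infinite matrices.} Put $z_0=e^{-\gamma\xi}$. Define real functions $\Pi,\widetilde\Pi$ by $\Pi(u)+i\widetilde\Pi(u)=(1+z_0e(u))/(1-z_0e(u))$, and let
\[
f(u)=\tau^2+\sum_j\lambda_j\Pi(u-j\xi),\qquad\tilde f(u)=\gamma\sum_j\lambda_j\widetilde\Pi(u-j\xi).
\]
Let $\Sigma$ be the Toeplitz operator on $\ell^2(\mathbb Z)$ with symbol $f$, of which $\Sigma_0$ is a section. Extend $y$ by zero. Then
\[
\|\Sigma^{-1/2}\mathcal L(y)\Sigma^{-1/2}\|_F^2=\max_B\big\{2\langle B,\mathcal L(y)\rangle-\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2\big\},
\]
with maximizer $B^*=\Sigma^{-1}\mathcal L(y)\Sigma^{-1}$. Restricting $B$ to $[1,n]^2$ gives $\|\M y\|_F^2$. The two maxima differ by at most $\|\Sigma\|^2=O(\gamma^{-2})$ times the squared Frobenius norm of $B^*$ outside $[1,n]^2$.

As a function of $z=e(u)$, $\Pi$ equals $\frac12\big(\frac{1+z_0z}{1-z_0z}+\frac{1+z_0/z}{1-z_0/z}\big)$, which has positive real part for $z_0<|z|<1/z_0$. Thus $|1/f|\le\tau^{-2}$ on this annulus, and $|(\Sigma^{-1})_{st}|\le\tau^{-2}z_0^{|s-t|}$. Hence $y_t$ contributes at most $\gamma^{-C}e^{-c\gamma(|i-t|+|j-t|)}$ to $B^*_{ij}$. Since $y$ vanishes near both ends, the maxima differ by at most $\gamma^{-C}\exp(-c\gamma^{-1/4})=o(1)$. Now $\mathcal L(y)$ is the commutator of $\operatorname{diag}(y)$ with a Toeplitz operator of symbol $\pm i\tilde f$. Parseval's identity gives, with $\hat y(v)=\sum_ty_te(-vt)$,
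\begin{equation}\label{pars}
\|\M y\|_F^2=\int_0^1|\hat y(v)|^2\Omega(v)\,dv+o(1),\qquad
\Omega(v)=\int_0^1\frac{(\tilde f(u+v)-\tilde f(u))^2}{f(u+v)f(u)}\,du .
\end{equation}
The bilinear version follows by polarization.

\emph{The limit of $\Omega$.} Put $F_j=\gamma\lambda_j\widetilde\Pi(\cdot-j\xi)/\sqrt f$. Near $j\xi$, use the variable $x$ defined by $u=j\xi+\sqrt{2\gamma\xi}\,x/(2\pi)$, $|u-j\xi|\le1/2$. Since $\widetilde\Pi^2\le C\Pi/\gamma$ and $\Pi(u-j\xi)\le C/x^2$,
\begin{equation}\label{dom}
F_j^2\le C\gamma\lambda_j\min(1,\lambda_j/x^2),\qquad\|F_j\|_{L^2(du)}\le C(\gamma\lambda_j)^{3/4}.
\end{equation}
These norms are summable over $j$, so $\Omega\le C\gamma^{3/2}$.

For fixed $x\ne0$, we have $\Pi(u-j\xi)\to1/x^2$ and $\sqrt\gamma\,\widetilde\Pi(u-j\xi)\to\sqrt{2/\alpha}\,/x$. For $i\ne j$, $\Pi(u-i\xi)\to0$ because $\alpha$ is irrational. Also $\int\min(1,\lambda_i\Pi(u-i\xi))\,dx\le C\sqrt{\lambda_i}$, which is summable. Therefore $f(u)\to\tau^2+\lambda_j/x^2$ in measure on bounded sets of $x$.

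Let $v=l\xi+o(\sqrt\gamma)$, with $l\ne0$ fixed. Then $\Omega(v)=\|\sum_jT_j\|^2_{L^2}$, where
\[
T_j(u)=F_{j+l}(u+v)f(u)^{-1/2}-F_j(u)f(u+v)^{-1/2}.
\]
By \eqref{dom} and dominated convergence, in $L^2(dx)$,
\[
\gamma^{-1/2}T_j\longrightarrow\frac{\sqrt{2/\alpha}\,(\lambda_{j+l}-\lambda_j)\,x}{\sqrt{(\tau^2x^2+\lambda_j)(\tau^2x^2+\lambda_{j+l})}} .
\]
Different $T_j$ concentrate at different points $j\alpha$, and \eqref{dom} controls the tail of the sum. Using $\int_{\mathbb R}x^2(x^2+A)^{-1}(x^2+B)^{-1}dx=\pi/(\sqrt A+\sqrt B)$, we get
\begin{equation}\label{Om}
\gamma^{-3/2}\Omega(v)\longrightarrow\frac{\sqrt{2/\alpha}}{\tau^3}\sum_j\frac{(\lambda_{j+l}-\lambda_j)^2}{\sqrt{\lambda_j}+\sqrt{\lambda_{j+l}}} .
\end{equation}

\emph{Conclusion.} Let $h_n\to\infty$ slowly. The measure $n^{-1}|\hat y|^2dv$ has mass $(2\pi l)^{-2}+o(1)$ within $h_n/n=o(\sqrt\gamma)$ of each point $l\beta$, $0<|l|\le l_0$, and mass $o(1)$ elsewhere. The first case now follows from \eqref{pars} and \eqref{Om}. In the second case, take $h_n=o(n|\beta-\beta'|)$. Then $\hat y$ and $\hat y'$ concentrate on disjoint sets, and $\Omega\le C\gamma^{3/2}$ gives the limit $0$.
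\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
We obtain an exceptional set of measure $26\epsilon$ and a failure probability $3\epsilon$, which suffices. Here and in Lemmas~\ref{st1}--\ref{st3}, constants may also depend on $\epsilon$. We choose $H$, $\eta$, $C_1$, $C_2$ and $M_0$ in this order. With $B=\max(1+4H^6,32/u_0)$, let $\mathcal G$ consist of the $\alpha\in\A$ such that
\begin{equation}\label{good}
\tn{h\alpha}\ge\epsilon h^{-1.1}\quad(h\ge1),\qquad
\tn{h\alpha}>B/n'\quad(1\le h\le\epsilon n'/B,\ \ n'\in\{N,n\}).
\end{equation}
The value $n'=N$ is omitted if $\gamma=0$. The complement has measure at most $2\epsilon\sum h^{-1.1}+4\epsilon\le26\epsilon$.

We claim that $|\xi-\alpha|\le\delta$ throughout Stage~II. By Lemma~\ref{st1}, this holds at the start with probability at least $1-\epsilon$. Suppose it holds before an iteration, and that $G$ has the sign of $\alpha-\xi$ whenever $|\xi-\alpha|\ge\delta/8$. Then the next error is at most $5\delta/8+3\delta/32\le3\delta/4$, as required.

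The values of $\delta$ are not random, and at most nine multiples of $\delta/4$ lie within $\delta$ of $\alpha$. We may therefore apply Lemma~\ref{st2} and a union bound. Summing over the geometric sequence of values $\delta\in(C_1\rho,4H^6/M]$, the probability of a failure is at most $C(H^6\eta)^{1/6}+C_\eta C_1^{-1/3}$. This is at most $\epsilon$ for small $\eta$ and then large $C_1$.

If $\gamma\le n^{-5/8}$, Stage~II ends with $\delta\le C_1\rho$. If Stage~III is skipped, we are done. Otherwise $M=1/\gamma$, and for large $C_2$ Lemma~\ref{st3} applies to each of the nine possible values of $\xi$. It gives error at most $Cr=C\min(\rho,r)$.

If $\gamma>n^{-5/8}$, then $\Gamma>n^{1/16}$. Moreover $J^4\le L/\gamma$ gives $r/\rho\le C\gamma^{-19/8}n^{-3/2}\le Cn^{-1/64}$. So for large $M$, Stage~III is carried out and Lemma~\ref{st3} applies again.
\end{proof}

In the next three lemmas, $\alpha\in\mathcal G$ and $M$ is sufficiently large.

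\begin{lemma}\label{st1}
For large $H$, the point $\xi$ selected in Stage~I satisfies $|\xi-\alpha|\le d\le2H^6/M$ with probability at least $1-\epsilon$.
\end{lemma}
\begin{proof}
Put $c_j=\sqrt{\lambda_j}A_j(b_1)$. The Fourier sum that defines $\mathcal P$ equals
\[
\sum_jc_j\,m_1^{-1}\sum_{t\le m_1}e((j\alpha-u)t)
\]
plus a remainder. The expected supremum of the remainder over $u$ is at most $C\sqrt{\gamma m_1}+C\sqrt{\log m_1/m_1}\le C/H^2$. Here the first term bounds the drift of the waveform, and the second is the usual bound for the periodogram of white noise.

By Markov's inequality and $\sqrt{\lambda_j}\le Cj^{-2}$, the following hold with probability at least $1-C/H$: the remainder is at most $1/(4H)$, $|c_1|\ge2/H$, $\sum|c_j|\le H$, and $\sum_{|j|>H^2}|c_j|\le1/(4H)$. The terms with $\tn{j\alpha-u}>d$ then contribute at most $H/(2m_1d)=1/(4H)$. Hence every point of $\mathcal P$ is within $d$ of some $j\alpha$ with $|j|\le H^2$. By \eqref{good}, also $\alpha\in\mathcal P$, so $\alpha$ is an admissible choice.

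Any admissible $\xi$ satisfies $\tn{\xi-j\alpha}\le d$ and $\tn{\alpha-j'\xi}\le d$ for some $|j|,|j'|\le H^2$. Thus $\tn{(jj'-1)\alpha}\le(H^2+1)d$, and \eqref{good} forces $jj'=1$. Since $\xi,\alpha\in\A$, the value $j=-1$ is impossible.
\end{proof}

\begin{lemma}\label{st2}
Let $\eta$ be sufficiently small, $\gamma\le n^{-5/8}$ and $\delta\le4H^6/M$. Let $\xi$ be nonrandom, with $\delta/8\le|\alpha-\xi|\le\delta$. The probability that $G(\xi,\delta)$ does not have the sign of $\alpha-\xi$ is at most $C(m\delta)^{1/6}+C_\eta(\rho/\delta)^{1/3}$, where only $C_\eta$ depends on $\eta$.
\end{lemma}
\begin{proof}
Take $v=\alpha-\xi>0$; the other case is symmetric. Then $jvm\le1/4$ for $j\le J_\delta$. Write $Z_{ij}=S_{ij}+W_{ij}+O_{ij}$, where the three terms come from harmonic $j$, from the other harmonics, and from the noise. Put $w^2=1/(m\Lambda_{J_\delta})$. Since $1/\Lambda_J\le\max(1,\gamma M^2)\le M$, we have $w\le C_\eta$.

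\emph{The main term.} The $S_{ij}$ are independent for different $j$, and
\[
\E\,\overline{S_{ij}}S_{i'j}=\frac{\lambda_j}{\Lambda_jm^2}\sum_{s,t}\omega^{|b_t-b_s|}e(jv(t-s)),
\]
where $s,t$ run over blocks $i,i'$. Consequently $c\le\E|S_{ij}|^2\le C$ and $\|\Cov S\|\le C\min(k,1/(\gamma m))\le C_\eta$. Let $S'_{ij}=S_{i+1,j}-e(jvm)S_{ij}$. The same formula gives $|\im\E\,\overline{S_{ij}}S'_{ij}|\le C\gamma m\cdot jvm$. Also $S'_{ij}$ is a modulated block average of the increments $A_j(b_{t+m})-A_j(b_t)$, so $\|\Cov S'\|\le C\gamma m$ by Lemma~\ref{clock}(a).

The contribution of $S$ alone to $G$ is $G_1+G_2$, where
\[
G_1=\sum_{i,j}|S_{ij}|^2\sin(2\pi jvm)\ge0,\qquad G_2=\sum_{i,j}\im\overline{S_{ij}}S'_{ij}.
\]
We have $\E G_1\ge c\sum_{i,j}jvm\ge ckJ_\delta^2m\delta$. The ratio $\mu=\E G_2/\E G_1$ satisfies $|\mu|\le C\gamma m\le1/2$. By (F1), the centred variable $G_2-\mu G_1$ has variance at most $C\gamma mkJ_\delta$.

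\emph{The other terms.} Let $h\ne0$ and $|y|\le1/(4m)$. Every sum of $e((h\alpha+y)t)$ over at most $m$ consecutive integers has modulus at most $1/\tn{h\alpha}\le C|h|^{1.1}$. Bounding row sums gives $\|\Cov O\|\le Cw^2(1+J^{2.1}/m)\le Cw^2$. Summation by parts and Lemma~\ref{clock}(a) give
\[
\E|W_{ij}|^2\le\frac{C(1+\gamma m)}{m^2\Lambda_j}\sum_{j'\ne j}\lambda_{j'}|j'-j|^{2.2}\le\frac{Cw^2J^{2.2}}m\le Cw^2 .
\]
Apart from the $W$--$W$ term, all remaining bilinear terms of $G$ are centred. By (F1), their variances are at most $C_\eta kJ_\delta w^2$. The $W$--$W$ term has expected modulus at most $CkJ_\delta w^2J^{2.2}/m$. This is at most $C_\eta w\sqrt{kJ_\delta}$, because $nJ^{5.4}\le CM^{1.6+1.35}\le C_\eta m^3$.

\emph{The error probability.} We have shown that $G=(1+\mu)G_1+G_3$ with
\[
\frac{\E|G_3|}{\E G_1}\le\frac{C\sqrt{\gamma m}}{\sqrt k\,J_\delta^{3/2}m\delta}+\frac{C_\eta w}{\sqrt k\,J_\delta^{3/2}m\delta}.
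\]
If $J_\delta=J$, the first term is at most $C\rho/\delta$. Otherwise $J_\delta\ge1/(8m\delta)$, and it is at most $C\sqrt{m\delta}$. Assumption~\ref{ass} implies $J^3\Lambda_J\le CJ_\delta^3\Lambda_{J_\delta}$. Since $\rho^2=\max(1,\gamma M^2)/(nM^2J^3)$, the second term is at most $C_\eta\rho/\delta$. Finally, (F2) and Markov's inequality give $P(G\le0)\le\sqrt{ex}+2\E|G_3|/(x\E G_1)$. Take $x=(\E|G_3|/\E G_1)^{2/3}$.
\end{proof}

\begin{lemma}\label{st3}
There is a constant $C_3$ with the following property. Let $\xi$ be nonrandom, $|\xi-\alpha|\le\delta\le4H^6\gamma$, and $\Gamma\ge C_3\log(2+n\delta)$. With probability at least $1-\epsilon/9$, every maximizer of \eqref{score} over \eqref{grid} satisfies $|\beta-\alpha|\le C_3r$.
\end{lemma}
\begin{proof}
\emph{Differencing.} We have $|q\alpha-q_0|\le B/N$, so \eqref{good} gives $q\ge cN$. Hence $|\mathcal H|\ge cN$. For $h\in\mathcal H$ we have $u_0/4\le\tn{h\alpha}\le2u_0$. It follows that $\kappa(h\alpha)\ge1/L$, because $\kappa(0)\ge2/L$ and $|\kappa'|\le16L^2$.

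Split $R_t$ into an increment of $X$ in its first argument, an increment in its second argument, and noise. By Lemma~\ref{clock}(a), the first part has covariance norm at most $C\gamma q^2\le C$. The second part has covariances bounded by $2(\kappa(0)-\kappa(q\alpha))\omega^{|b_s-b_t|}\le CN^{-2}\omega^{|b_s-b_t|}$, and these have bounded row sums. Thus $\|\Cov R\|\le C$.

\emph{The mean of $V_t$.} Put $\psi_t=\psi(\alpha t+\phi)$. For $0<l\le2N$,
\[
\E Y_sY_{s+l}=\kappa(l\alpha)e^{-gl\alpha}-g\kappa(l\alpha)(\psi_{s+l}-\psi_s)+O(\gamma/N).
\]
The product $R_{t-q}R_{t-h}$ involves the lags $q-h$ (twice), $h$ and $2q-h$. At each of them, $\kappa(l\alpha)=\kappa(h\alpha)+O(1/N)$. Adding the four terms gives
\[
\E R_{t-q}R_{t-h}=\mu_h+2g\kappa(h\alpha)(\psi_t-\psi_{t-h})+O(\gamma/N),
\]
where $\mu_h$ does not depend on $t$. Subtracting the same formula at $t+h$ gives
\[
\E V_t=\frac{2g}{|\mathcal H|}\sum_{h\in\mathcal H}\kappa(h\alpha)\,(2b_t-b_{t-h}-b_{t+h})+O(\gamma/N).
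\]
Let $y_t\in(-1/2,1/2]$ represent $\alpha t+\phi$ modulo $1$. The integer $2b_t-b_{t-h}-b_{t+h}$ equals $\chi(y_t)$ if $-\tn{h\alpha}<y_t\le\tn{h\alpha}$, and is zero otherwise. Therefore
\begin{equation}\label{drift}
|\E V_t|\le C\gamma,\qquad\chi(y_t)\E V_t\ge c\gamma\,\mathbf 1\{|y_t|<u_0/4\}-C\gamma/N .
\end{equation}

\emph{Counting disagreements.} For a grid point $(\beta,\varphi)$, put $v=|\beta-\alpha|\le C\gamma$ and $\Delta=\min(1,nv+\tn{\varphi-\phi})$. Let $\mathcal D$ be the set of $t\in(N,n-N]$ with $\chi(\beta t+\varphi)\ne\chi(y_t)$. We claim that
\begin{equation}\label{count}
|\mathcal D|\le C(1+n\Delta),\qquad
\#\{t\in\mathcal D:|y_t|<u_0/4\}\ge cn\Delta\ \text{ if }n\Delta\ge C.
\end{equation}
For $t\in\mathcal D$, the point $y_t$ is within $\Delta$ of $0$ or $1/2$ on the circle. By \eqref{good}, $[1,n]$ splits into a bounded number of runs on which the $y_t$ are $B/n$-separated. This proves the first bound.

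For the second, put $\zeta(t)=(\beta-\alpha)t+\varphi-\phi$ and $z=u_0\Delta/16\le\Delta/512$. At most $n/2$ times $t\le n$ have $\tn{\zeta(t)}<3z$. Indeed, there are none if $nv\le\Delta/4$, and otherwise there are at most $(nv+2)(6z/v+1)\le n/2$. Cut $(N,n-N]$ into runs of length $\ell=\lfloor u_0\min(n,1/v)/16\rfloor$. On each run, $\zeta$ varies by at most $z$. At least $n/(4\ell)$ runs contain a time with $\tn{\zeta(t)}\ge3z$. On such a run, $\zeta$ stays in $[2z,1/2+z]$ modulo $1$, or in the negative of this interval. In the first case every $t$ with $y_t\in(-2z,-z]$ belongs to $\mathcal D$. In the second case every $t$ with $y_t\in(z,2z]$ does.

Choose coprime $q_0'$ and $1\le q'\le\ell$ with $|q'\alpha-q_0'|<1/\ell$. Any $q'$ consecutive $y_t$ lie within $1/q'$ of distinct points of a translate of the grid $\mathbb Z/q'$. So an arc of length $z$ contains at least $\lfloor\ell/q'\rfloor(q'z-4)\ge\ell z/4$ points of each run, provided that $q'z\ge8$. If $nv\le1$, then $1/\ell\le B/n$, so $q'\ge cn$ by \eqref{good}, and $q'z\ge8$ once $n\Delta\ge C$. If $nv>1$, then $z$ is a constant and $\epsilon q'^{-1.1}\le1/\ell\le C\gamma$, so $q'z\ge8$ for small $\gamma$. This proves \eqref{count}.

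\emph{The union bound.} Some grid point $\vartheta^*$ has $\Delta\le2/\Gamma$. Let $\vartheta$ be a grid point with $\Gamma\Delta\ge i_0$, where $i_0$ is a large constant. By \eqref{drift} and \eqref{count},
\[
\E\big[\mathcal S(\vartheta^*)-\mathcal S(\vartheta)\big]\ge c\gamma n\Delta .
\]
This difference involves at most $Cn\Delta$ of the $V_t$. It is a quadratic form in $R$ whose matrix has squared Frobenius norm at most $Cn\Delta/N$, and bounded absolute row and column sums. By (F3),
\[
P\big(\mathcal S(\vartheta)\ge\mathcal S(\vartheta^*)\big)\le2\exp(-c\gamma^2Nn\Delta)\le2e^{-c\Gamma\Delta}.
\]
At most $Ci^2$ grid points have $\Delta<1$ and $\Gamma\Delta\le i+1$. The whole grid has at most $C(1+n\delta)\Gamma^2$ points. The failure probability is thus at most $C\sum_{i\ge i_0}i^2e^{-ci}+C(1+n\delta)\Gamma^2e^{-c\Gamma}$. This is at most $\epsilon/9$ for large $i_0$ and $C_3\ge2i_0$. Outside this event a maximizer has $\Delta<i_0/\Gamma\le1$, and so $|\beta-\alpha|\le i_0r$.
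\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
\emph{Two points.} Let $\delta=c_1\min(\rho,r,1/n)$ and $\beta=\alpha+\delta$. Let $b^\alpha,b^\beta$ be the corresponding clocks in \eqref{model}. By Lemmas~\ref{clock}(b) and~\ref{carrier},
\[
\TV(P_\alpha,P_\beta)\le C\delta/\rho+C\gamma^{3/4}\|b^\beta-b^\alpha\| .
\]
The difference $b_t^\beta-b^\alpha_t$ is $0$ or $1$, and it equals $1$ on a set of $\alpha$ of measure at most $t\delta$. So the average distance over $\alpha$ is at most $C\delta/\rho+C\sqrt{\delta/r}\le1/5$ for small $c_1$. The probabilities of an error of at least $\delta/2$ under $P_\alpha$ and under $P_\beta$ sum to at least $1-\TV$. Integrating over $\alpha\in[\alpha_-,\alpha_+-\delta]$ gives
\begin{equation}\label{lb1}
\Err\big(\hat\alpha,c\min(\rho,r,1/n)\big)\ge1/4 .
\end{equation}

\emph{Two mixtures.} Now let $\delta=c_2\rho$, and take the centre $\xi=\alpha$. By Lemma~\ref{carrier}, for small $c_2$ we have $\TV(P_\beta,Q_{(\beta,\phi)})\le1/20$ whenever $|\beta-\alpha|\le3\delta$. By Lemma~\ref{lin}, $\|\M\psi^\vartheta\|_F^2\le C\Gamma$. Suppose that $\Gamma\le c_3\log(2+n\rho)$, with $c_3$ small. Lemma~\ref{mix} then applies along every sequence with $n\rho\to\infty$.

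Hence there is $W_0$ such that, if $n\rho\ge W_0$, the uniform mixtures of $P_\beta$ over $[\alpha,\alpha+\delta]$ and over $[\alpha+2\delta,\alpha+3\delta]$ are both within $1/10$ of $P_\alpha^0$. The average probabilities of an error of at least $\delta/2$ on these two intervals sum to at least $4/5$. Integrating over $\alpha\in[\alpha_-,\alpha_+-3\delta]$ gives
\begin{equation}\label{lb2}
\Err(\hat\alpha,c_2\rho/2)\ge1/4 .
\end{equation}

Enlarge $W_0$ so that $c_3\log(2+W_0)\ge1$. If $n\rho\ge W_0$, then \eqref{lb2} gives part~2, and also part~1 when $\Gamma\le1$. When $\Gamma>1$ we have $r<1/n$, and \eqref{lb1} gives part~1. If $n\rho<W_0$, then $1/n\ge c\rho$, and under the condition of part~2 also $r\ge c\rho$. So \eqref{lb1} gives both parts.
\end{proof}

\begin{lemma}\label{carrier}
Let $\vartheta=(\beta,\varphi)$, $b_t=\lceil\beta t+\varphi\rceil$ and $\delta=|\beta-\xi|$. Then
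\[
\KL(P[b,\beta]\,\|\,P[b,\xi])\le C\delta^2/\rho^2,\qquad\KL(P[b,\xi]\,\|\,Q_\vartheta)\le Cn\delta^2\le C\delta^2/(M\rho^2).
\]
\end{lemma}
\begin{proof}
Put $B_j(i)=A_j(i)e(j(\beta-\xi)i/\beta)$. For $j\ge1$, this is a stationary complex autoregression in $i$ with coefficient $\omega_j=\omega e(j(\beta-\xi)/\beta)$ and innovation variance $1-\omega^2$. Since $b_t/\beta=t+O(1)$, the signal under $P[b,\beta]$ differs from $\sum_j\sqrt{\lambda_j}B_j(b_t)e(j\xi t)$ by a term of variance at most $C\delta^2$.

We can compare $B_j$ with $A_j$, over at most $n$ steps, in two ways. First, if $\gamma>0$, their divergence is at most $n|\omega_j-\omega|^2/(1-\omega^2)\le Cnj^2\delta^2/\gamma$. Second, we can drive both by the same initial value and innovations. Their difference then has standard deviation at most $|\omega_j-\omega|\sum_{l<n}\omega^l\le Cj\delta M$.

Use the first comparison when $\gamma M^2\Lambda_j\ge1$, and the second otherwise. Given all the latent variables, two noisy observation laws have divergence equal to the squared distance between their signals, divided by $2\tau^2$. By the chain rule and data processing, the divergence is at most
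\[
Cn\delta^2\sum_{j\ge1}j^2\min(1/\gamma,M^2\Lambda_j)\le Cn\delta^2\min(J^3/\gamma,M^2)\le C\delta^2/\rho^2 .
\]
The first inequality uses the tail condition in Assumption~\ref{ass}.

For the second claim, rescaling the clock by $z=\xi/\beta$ amounts to replacing $g$ by $zg$. If $g>0$, represent $A_j(x)=\sqrt{2g}\int_{-\infty}^xe^{-g(x-y)}dW_j(y)$, and use the same Brownian motion $W_j$ for both rates. The two versions have correlation $2\sqrt z/(1+z)=1-O(\delta^2)$. The expected squared distance between the two signals is thus at most $Cn\delta^2$. Finally, $n\rho^2\le1/M$.
\end{proof}

\begin{lemma}\label{mix}
Consider any sequence of parameters with $n\rho\to\infty$ and $\Gamma=O(\log(n\rho))$. Let $I\subset[\xi,\xi+3\delta]$ be an interval of length $\delta\asymp\rho$, and abbreviate $(\beta,\phi)$ to $\beta$. If
\[
\limsup\ \sup_{\beta\in I}\frac{\|\M\psi^\beta\|_F^2}{4\log(n\rho)}<1,
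\]
then $\TV\big(\delta^{-1}\int_IQ_\beta\,d\beta,\ P_\xi^0\big)\to0$.
\end{lemma}
\begin{proof}
We use the truncated second moment method \cite{ingster}. The hypotheses imply that $n\gamma\to\infty$, $\delta=O(\gamma)$ and $\gamma=O((\log n/n)^{2/3})$. Let $\ell_\beta=dQ_\beta/dP_\xi^0$, and let $\E_0$ denote expectation under $P^0_\xi$. Gaussian integration and Lemma~\ref{lin} give, uniformly in $\beta,\beta'\in I$,
\[
\E_0\,\ell_\beta\ell_{\beta'}=\det(\mathbf I-E_\beta E_{\beta'})^{-1/2}=e^{T/2+o(1)},\qquad T=\langle\M\psi^\beta,\M\psi^{\beta'}\rangle .
\]

Let $\beta,\beta'$ be independent and uniform on $I$, and let $a$ be a unit vector. By periodicity and Parseval's identity, $\sum_ta_te(l(\beta t+\phi))$ has mean square at most $1+1/(|l|\delta)$. So the Fourier terms of $\psi$ with $|l|\le n$ contribute at most $C(\log n+\delta^{-1/2})$ to the $L^2$ norm of $\langle a,\psi^\beta\rangle$. Each coordinate of the remainder has mean square at most $C/(n\delta)$. Thus $\E\langle a,\psi^\beta\rangle^2\le C/\delta$. Taking $a$ proportional to $\M^*\M\psi^{\beta'}$ gives
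\[
\E T^2\le Cn\gamma^3/\delta=O\big(\Gamma^2/(n\rho)\big).
\]

Under $Q_\beta$, the variable $\log\ell_\beta$ has mean $\frac14\|\M\psi^\beta\|_F^2+o(1)$ and variance $O(\Gamma)$. So there is $h>0$ such that $Q_\beta(\ell_\beta\le(n\rho)^{1-h})\to1$ uniformly in $\beta$. Let $\bar\ell$ be the average of $\ell_\beta\mathbf 1\{\ell_\beta\le(n\rho)^{1-h}\}$ over $I$. Then $\E_0\bar\ell\to1$, and for every $y>0$,
\[
\E_0\bar\ell^{\,2}\le e^{y/2+o(1)}+(n\rho)^{1-h}P(|T|>y)=e^{y/2}+o(1).
\]
Hence $\bar\ell\to1$ in $L^2$, and the untruncated average tends to $1$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
The hypotheses imply $\Gamma\to\infty$, $\gamma=O((\log n/n)^{2/3})$ and $\rho=o(\gamma)$. Lemma~\ref{const} holds along arbitrary sequences, so its conclusions are uniform in the values of $\vartheta$ used below.

\emph{Part 1.} Fix an irrational $\alpha$ in the interior of $\A$, and take $\xi=\alpha$. By Lemma~\ref{const}, the ratio in Lemma~\ref{mix} tends to $c_*K(\alpha)<1$. So for large $n$, the two mixtures used for \eqref{lb2} are within $1/10$ of $P_\alpha^0$. Integrating over $\alpha$ and using Fatou's lemma gives $\liminf\Err(\hat\alpha,c_2\rho/2)\ge2/5$, uniformly over estimators.

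\emph{Part 2.} Run Stages~I and~II. For $\alpha\in\mathcal G$, with probability at least $1-2\epsilon$ they return one of at most nine nonrandom values $\xi$, with $|\xi-\alpha|\le\delta\le C_1\rho$. With this centre, put $U=\Sigma_0^{-1/2}Y$ and maximize
\[
\mathcal S_0(\vartheta)=\tfrac12\big\{U^\top(\M\psi^\vartheta)U-\operatorname{tr}(\M\psi^\vartheta)\big\}
\]
over the grid \eqref{grid}, which has $O(n\rho\,\Gamma^2)$ points.

Fix an irrational $\alpha$ and one of the nine values of $\xi$. Put $\vartheta_0=(\alpha,\phi)$ and $K=K(\alpha)$, and work first under $Q_{\vartheta_0}$. By Lemmas~\ref{lin} and~\ref{const},
\[
\mathcal S_0(\vartheta)=\tfrac12\langle\M\psi^\vartheta,\M\psi^{\vartheta_0}\rangle+o(1)+\tfrac12\sum_i\mu_i(z_i^2-1).
\]
Here the $z_i$ are independent standard normal variables, $\max|\mu_i|\to0$, and $\sum\mu_i^2=(4K+o(1))\Gamma$. At the grid point nearest to $\vartheta_0$, this gives $\mathcal S_0=(2K+o_P(1))\Gamma$. If instead $n|\beta-\alpha|>\Gamma$, the inner product is $o(\Gamma)$, and so $\E e^{\mathcal S_0(\vartheta)}=e^{(K+o(1))\Gamma}$. Choose $h>0$ with $(1-h)c_*K>1$. The probability that some such grid point has $\mathcal S_0>(2-h)K\Gamma$ is at most
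\[
O(n\rho\,\Gamma^2)\,e^{-(1-h-o(1))K\Gamma}\longrightarrow0 .
\]
So the maximizer satisfies $|\beta-\alpha|\le\Gamma/n$ with $Q_{\vartheta_0}$-probability tending to one.

By Lemma~\ref{carrier}, $\TV(P[b,\xi],Q_{\vartheta_0})\to0$ and $\KL(P_\alpha\|P[b,\xi])=O(1)$. The inequality $P(F)\log(1/P'(F))\le\KL(P\|P')+\log2$ transfers the conclusion to $P_\alpha$.

Finally, put $\delta=2\Gamma/n=2\gamma^{3/2}$. Round the maximizing $\beta$ to a multiple of $\delta/4$, and maximize \eqref{score} over \eqref{grid} with this new centre. For large $n$ we have $\Gamma\ge C_3\log(2+2\Gamma)$, so Lemma~\ref{st3} applies to each of the nine possible centres. Integrating over $\alpha$, with dominated convergence for the intermediate step, gives $\limsup\Err(\hat\alpha,2C_3r)\le3\epsilon+26\epsilon/|\A|$. Since $\epsilon$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
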